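# ON ESTIMATES OF THE OPTIMAL VALUE IN STOCHASTIC PROGRAMMING: TOWER-TYPE BOUNDS FOR SPARSE PACKING PROBLEMS WITH INDIVIDUAL PROBABILITY CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

We study linear packing problems with $l$ individual probability constraints. The matrix is integer with bounded column sums, the profits and the relevant quantiles lie in $[0,1]$, and the observations are independent.

If the distributions of the right-hand sides are known up to shifts and form a tight family, then one observation per constraint determines the optimal value with error $O(l/\log^* l)$, uniformly over all such problems. Conversely, there are problems with at most three nonzero entries per column in which, for normal right-hand sides of unit variance, every estimate based on $N$ observations per constraint has worst-case error at least $lN^{-1/2}(\log^* l)^{-C\log^* l}$. The error per constraint thus tends to zero, but more slowly than the reciprocal of any fixed iterate of the logarithm. As an application, the optimal transportation cost between two distributions on $l$ points can be estimated from $o(l)$ samples for every bounded cost matrix.

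## 1. INTRODUCTION

A stability theorem bounds the error of one particular estimate of the optimal value, the one obtained by substituting estimated distributions for the true ones. Such plug-in estimates are biased (see e.g. [12]). Stability theory does not say whether another use of the same data could do better.

Let $\xi_1,\dots,\xi_l$ be random variables with distribution functions $F=(F_1,\dots,F_l)$, and let $\alpha_i\in(0,1)$. We consider the problem:

Find
$$\varphi(F,\alpha)=\max\{c^{\top}x \mid x\ge 0,\ P_{F_i}\{(Ax)_i\le \xi_i\}\ge\alpha_i,\ i=1,\dots,l\}.\tag{1}$$

The matrix $A$ and the vector $c$ are known. For an integer $s\ge1$ we assume:

**A.1** The entries of $A$ are nonnegative integers, every column sum lies between $1$ and $s$, and the entries of $c$ lie in $[0,1]$.

Neither the number of variables nor the number of nonzero entries in a row is restricted. Transportation problems have $s=2$. Allocating capacity to routes with at most $s$ links is another example.

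Kaňková [7] bounded the error of the optimal value under individual probability constraints by a sum of $l$ one-dimensional errors. With $N$ observations per constraint and densities bounded below, this gives the order $l/\sqrt N$ in (1). The optimal value itself is at most $l$, so the bound gives no consistency when $N$ is fixed and $l$ grows.

Our aim is to determine how far any estimate can improve on this bound. For normal $F_i$ with unit variance and quantiles (3) in $[0,1]$, put
$$\mathcal R_s(l,N)=\sup_{A,c}\ \inf_{\hat\varphi}\ \sup_F\ \mathsf E_F|\hat\varphi-\varphi(F,\alpha)|.$$
Here $A,c$ satisfy A.1, and $\hat\varphi$ uses $N$ observations of each $\xi_i$, all independent. Let $\log^* l$ be the number of applications of $\log_2$ needed to bring $l$ to at most $1$. We prove, for $s\ge3$, all $N$ and all large $l$, that
$$\frac{(\log^* l)^{-C\log^* l}}{\sqrt N}\ \le\ \frac{\mathcal R_s(l,N)}{l}\ \le\ \min\Big\{\frac1{\sqrt N},\ \frac{C(s)}{\log^* l}\Big\}.\tag{2}$$
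Hence, for fixed $N$ and small $\varepsilon$, the accuracy $\varepsilon l$ is attainable once $l$ is large enough. The threshold is a tower of twos whose height is at least of order $\log(1/\varepsilon)/\log\log(1/\varepsilon)$ and at most of order $1/\varepsilon$.

The closest earlier results concern separable functionals. Polynomial approximation improves on the plug-in estimate by logarithmic factors for $L_r$ norms [10], for $\sum|\theta_i|$ [3] and for the total variation distance [17]. For general Lipschitz functionals no improvement in order is possible in the worst case [9]. Large programs with few data per coefficient are studied in [5, 6], where the target is the performance of data-driven policies rather than the true optimal value. Limit laws and confidence sets for a fixed linear program are given in [8, 11]. To our knowledge, no bound $o(l)$ was known for the whole class A.1, even for $s=2$, and neither was the failure of the logarithmic gain.

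The proofs borrow several ideas. The upper bound uses an increment argument as in the regularity lemma [16], decorrelation by a few observations [13], and the distinction between frequent and rare edges from stochastic matching [1]. The lower bound iterates a construction that combines induced matchings [14, 4] with moment matching for the support size [15, 18]. Distributions agreeing on small sets of coordinates are used as in [2].

## 2. PROBLEM ANALYSIS

As in [7], we introduce the quantiles
$$\theta_i=k_{F_i}(\alpha_i)=\sup\{z: P_{F_i}\{z\le\xi_i\}\ge\alpha_i\}.\tag{3}$$
Then $\varphi(F,\alpha)=v(\theta)$, where
$$v(\theta)=\max\{c^\top x\mid x\ge0,\ Ax\le\theta\}.$$
We call $\theta_i$ the capacity of row $i$. The function $v$ is nondecreasing and positively homogeneous, and $0\le v\le l$ on $[0,1]^l$.

Under A.1 a violated row can be repaired by decreasing its variables, at a loss of profit not exceeding the violation. Therefore, for $x\ge0$ and $\theta,\theta'\ge0$,
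$$c^\top x\le v(\theta)+\sum_i\big((Ax)_i-\theta_i\big)_+,\qquad |v(\theta)-v(\theta')|\le\sum_i|\theta_i-\theta_i'|.\tag{4}$$
The second inequality is the form that Proposition 1 of [7] takes here. Applied to the shifted sample means, truncated to $[0,1]$, it gives the term $1/\sqrt N$ in (2). The plug-in estimate does have a bias of order $l/\sqrt N$, for instance for $v(\theta)=\sum_j\min(\theta_{2j-1},\theta_{2j})$ at $\theta_i\equiv1/2$.

To improve on it we need only a one-dimensional property of the model.

**Definition 1.** Let $\mathcal P$ be a family of probability measures and $\theta:\mathcal P\to[0,1]$. A *$(\delta,M)$-rounding* consists of a set $Z\subset[0,1]$ with at most $M$ points and measurable functions $g_z$, $z\in Z$, with $|g_z|\le M$. For every $P\in\mathcal P$, the numbers $q_z(P)=\mathsf E_Pg_z$ must form a probability vector satisfying
$$\sum_{z}q_z(P)\,|z-\theta(P)|\le\delta .$$

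The functions $g_z$ may be negative. A rounding therefore does not require the observation to locate $\theta(P)$.

## 3. BOUNDS ON THE ERROR

**Proposition 1.** For every $s$ there is a constant $C_1(s)$ with the following property. Let $1\le J\le M$ be integers. If

1. the assumption A.1 holds,
2. $Y_1,\dots,Y_l$ are independent with unknown laws $P_i\in\mathcal P_i$, and $\theta_i=\theta_i(P_i)$,
3. every pair $(\mathcal P_i,\theta_i(\cdot))$ has a $(1/J,M)$-rounding,
4. $\log^* l>3J+\log^*M+C_1(s)$,

then some estimate $\hat\varphi(Y_1,\dots,Y_l)$ satisfies
$$\sup_{P_1,\dots,P_l}\mathsf E|\hat\varphi-v(\theta)|\le 12\,l/J .$$

The proof is in the Appendix.

**Proposition 2.** There are absolute constants $C_2,l_0$ with the following property. Let $l\ge l_0$ and $\eta_l=(\log^*l)^{-C_2\log^*l}$. There is a 0–1 matrix $A$ with $l$ rows, satisfying A.1 with $s=3$ and $c=(1,\dots,1)$, such that if

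1. $Q^0,Q^1$ are probability measures at total variation distance at most $\eta_l$,
2. $\theta\in\{0,1\}^l$ is unknown and the $Y_i$ are independent with laws $Q^{\theta_i}$,

then every estimate satisfies $\max_\theta\mathsf E|\hat\varphi-v(\theta)|\ge\eta_l\,l$.

The proof is in the Appendix.

## 4. APPLICATION TO ESTIMATES OF THE OPTIMAL VALUE

We consider two systems of assumptions.

**B.1** $\xi_i=\theta_i+\zeta_i$, where the quantile $\theta_i\in[0,1]$ is unknown and the law of $\zeta_i$ is known. For some $t_0\in(0,1]$, the characteristic functions $\chi_i$ of the $\zeta_i$ satisfy $|\chi_i|\ge1/2$ on $[-t_0,t_0]$.

**B.2** All rows have the same family $\mathcal P$ and the same functional $\theta:\mathcal P\to[0,1]$. For every continuous $f$ and every $\varepsilon>0$ there is a bounded measurable $g$ with $\sup_{P\in\mathcal P}|\mathsf E_Pg-f(\theta(P))|\le\varepsilon$.

A number $t_0$ as in B.1 exists for every tight family of laws. No density or moment is required.

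**Lemma 1.** Let $J\ge1$ be an integer and $m=J^2$. Under B.1 every row has a $(1/J,M)$-rounding with $M=\lceil 2(4m/t_0)^m\rceil$. Under B.2 such a rounding exists for some $M$.

*Proof.* Assume B.1 and put $\psi(\theta)=(m/t_0)\sin(t_0\theta/m)\in[0,1]$. Then $|\psi(\theta)-\theta|\le1/(6m^2)$. For $z=r/m$, $r=0,\dots,m$, let
$$q_z(\theta)=\binom mr\psi(\theta)^r(1-\psi(\theta))^{m-r}.$$
The binomial variance gives $\sum_zq_z|z-\theta|\le1/(2J)+1/(6m^2)\le1/J$.

Moreover, $q_z(\theta)=\sum_tb_te^{\mathrm it\theta}$ is a finite sum with $|t|\le t_0$ and $\sum|b_t|\le(4m/t_0)^m$. We take $g_z(y)=\operatorname{Re}\sum_tb_te^{\mathrm ity}/\chi_i(t)$.

Assume B.2. Let $f_z$ be the piecewise linear partition of unity on the grid of mesh $1/(2J)$. For $z\ne0$ choose a bounded $g'_z$ with
$$f_z(\theta(P))\le\mathsf E_Pg_z'\le f_z(\theta(P))+\varepsilon\quad\text{for all }P.$$
Put $g_z=g_z'/(1+2J\varepsilon)$ and $g_0=1-\sum_{z\neq0}g_z$. Their expectations form a probability vector, which tends uniformly to $(f_z(\theta(P)))_z$ as $\varepsilon\to0$. A small $\varepsilon$ gives the rounding. □

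**Theorem 1.** Let A.1 hold, let $l\ge2$, and let one observation of each $\xi_i$ be given, independently for different $i$.

1. If B.1 holds, then some estimate satisfies
$$\sup_F\mathsf E_F|\hat\varphi-\varphi(F,\alpha)|\le C(s,t_0)\,\frac{l}{\log^*l}.$$
2. If B.2 holds for the quantile (3), then some estimate has error at most $\varepsilon_l\,l$ in the same sense. The sequence $\varepsilon_l\downarrow0$ depends only on $s$ and $(\mathcal P,\theta)$.

*Proof.* Under B.1, Lemma 1 gives $\log^*M\le\log^*J+C(t_0)$. If $\log^*l$ exceeds a constant depending on $s$ and $t_0$, Proposition 1 applies with $J=\lfloor(\log^*l)/4\rfloor$. Otherwise the trivial bound $l$ suffices.

Under B.2, Proposition 1 applies to each fixed $J$ for all large $l$. □

**Theorem 2.** Let $l\ge l_0$, let $A,c$ be as in Proposition 2, and let $N$ observations of each $\xi_i$ be given, all independent. Consider distributions whose quantiles (3) lie in $[0,1]$.

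1. If the $F_i$ range over the normal laws with unit variance, then every estimate satisfies
$$\sup_F\mathsf E_F|\hat\varphi-\varphi(F,\alpha)|\ge\eta_l^2\,\frac l{\sqrt N}.$$
2. If $\alpha_i\equiv\alpha$ and the $F_i$ range over the laws on $[\alpha-1,\alpha]$ with densities between $1/2$ and $2$, then the same bound holds with the additional factor $\alpha(1-\alpha)/4$.

*Proof.* By homogeneity and Proposition 2, the error is at least $a\eta_ll$ whenever two admissible laws have quantiles $0$ and $a$ and their $N$-fold products are within $\eta_l$ in total variation.

In the normal case, subtracting a known constant from $\xi_i$ leaves a normal variable with mean $\theta_i$. We take $a=\eta_l/\sqrt N$.

In the second case, put $h=\alpha(1-\alpha)\eta_l/(2\sqrt N)$. Compare the uniform density with the density equal to $1-h/(1-\alpha)$ to the left of $0$ and to $1+h/\alpha$ to the right. The quantiles are $0$ and $a=\alpha h/(\alpha+h)\ge h/2$. The $\chi^2$ divergence is $h^2/(\alpha(1-\alpha))\le\eta_l^2/N$, and Pinsker's inequality finishes the proof. □

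Theorems 1 and 2, together with (4), prove (2). The distributions in part 2 of Theorem 2 satisfy the density assumptions of [7]. For them, no method improves the order $l/\sqrt N$ by even a factor $\log\log\cdots\log l$, with any fixed number of logarithms.

The lower bound does not depend on the capacities being close to zero. Raise every capacity by $1/2$. For each row $i$, add a row $i'$ of capacity $1/2$ and a column of unit profit with ones in rows $i$ and $i'$. By (4), the optimal value increases by exactly $l/2$.

## 5. APPLICATION TO TRANSPORTATION COSTS

For a cost matrix $d\in[0,1]^{l\times l}$ and probability vectors $p,p'$, let $W_d(p,p')$ be the minimal cost of transporting $p$ to $p'$. In the worst case the plug-in estimate needs a sample of order $l$. For the discrete metric, the optimal order at fixed small accuracy is $l/\log l$ [17]. A sublinear sample is in fact sufficient for every cost matrix.

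**Theorem 3.** For every $\varepsilon\in(0,1)$ there is $l_1$ with the following property. If $l\ge l_1$ and $d\in[0,1]^{l\times l}$ is known, then some estimate based on $\lfloor\varepsilon l\rfloor$ independent draws from each of $p,p'$ satisfies
$$\sup_{p,p'}\mathsf E|\hat W-W_d(p,p')|\le\varepsilon .$$

*Proof.* Put $n=\varepsilon l/4$ and $\lambda=n(p,p')$. The bipartite packing problem with profits $1-d_{ij}$ has $2l$ rows, satisfies A.1 with $s=2$, and has $v(\lambda)=n(1-W_d)$.

Take two independent samples of Poisson$(n)$ size from each distribution. The available draws suffice with probability $1-o(1)$. Since the estimate can be truncated to $[0,1]$, the exceptional event costs $o(1)$.

Let $n_i$ be the count of row $i$ in the first sample. Split this row into $1+n_i$ copies of capacity $\lambda_i'=\lambda_i/(1+n_i)$, and copy the columns accordingly. The value is unchanged. The new number of rows $l'$ satisfies $l'\ge2l$ and $\mathsf El'\le3l$. Distribute the second sample uniformly among the copies. Given the first sample, this produces independent Poisson observations with means $\lambda_i'$.

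Let $K=8/\varepsilon$. Since $\mathsf E\lambda_i'\le1$, relation (4) shows that truncating the capacities at $K$ changes the value in expectation by at most
$$\sum_i\lambda_iP\{\lambda'_i>K\}\le2n/K=\varepsilon n/4 .$$

The Poisson family with $\theta(\lambda)=\min(\lambda/K,1)$ satisfies B.2. Indeed, a finite signed measure annihilating all $e^{-\lambda}\lambda^r$ has zero Laplace transform. These functions therefore span a dense subspace of $C_0[0,\infty)$, and $f(\theta(\lambda))-f(1)$ belongs to $C_0[0,\infty)$.

By Lemma 1 and Proposition 1, the truncated value can be estimated with expected error $K\cdot o(l)=o(n)$, uniformly in $d,p,p'$. Division by $n$ completes the proof. □

## 6. CONCLUSION

For sparse packing problems, a one-dimensional property of the distributions is enough for consistent estimation of the optimal value as the number of constraints grows. With three nonzero entries per column, the number of constraints required is of tower type.

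The estimate in Proposition 1 comes from the minimax theorem, and no efficient algorithm is claimed. We have not proved an improvement over $l/\sqrt N$ that is uniform in $N$. The exact height of the tower and the rate for $s=2$ also remain open.

## APPENDIX

### Proof of Proposition 1

Put $\delta=1/J$. We shall replace an optimal solution by a nearly optimal one whose coordinates each depend on boundedly many capacities. The profit of such a solution can be estimated.

**Step 1. Reduction to a prior distribution.** Round each $g_{i,z}(Y_i)$ at random to $G_{i,z}\in\{-M,M\}$, preserving its mean and independently for different rows. The array $G$ takes finitely many values. Estimates $\hat\varphi(G)\in[0,l]$ thus form a compact convex set, on which each risk is convex and continuous.

By the minimax theorem and compactness, it suffices to obtain Bayes risk at most $12\delta l$ for every finitely supported prior on $P=(P_1,\dots,P_l)$. Auxiliary randomization can be removed by Jensen's inequality.

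Fix such a prior. Given $P$, draw $\beta_i$ with probabilities $q_{i,z}(P_i)$, independently of each other and of $G$. By (4),
$$\mathsf E|v(\beta)-v(\theta)|\le\delta l.\tag{5}$$
Fix an optimal solution $x=(x_e)$ for each value of $\beta$, where $e$ runs over the columns. Note that $\sum_ex_e\le\sum_i(Ax)_i\le l$.

**Step 2. Stages and parameters.** We read the data in $J$ stages. At the start of stage $j$ we have a graph $\Gamma_j$ on the rows. It is determined by what has been read, and its degrees are at most a deterministic number $R_j$. The graph $\Gamma_1$ is empty, and $R_1=\max(M,R_*)$ for a large integer $R_*=R_*(s)$.

Within a stage we write $R=R_j$ and define, in this order,
$$K=(R+2)^{s^2},\quad L=\frac K\delta,\quad \kappa=\frac{\delta^2}{3s^2KL^2},\quad\gamma=\frac{\kappa}{16s^2L^{2s+1}},\quad T=\Big\lceil\frac{2K^2}{\gamma^2}\Big\rceil,$$
$$b=s(R+1)^{sT},\quad p=\frac{\delta}{JTsb},\quad V=4\Big(\frac{M^2}p\Big)^{4sb},\quad\tau=\frac{\gamma^2}{sK^3b^2V},\quad R_{j+1}=R+\Big\lceil\frac s\tau\Big\rceil .$$
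Since $R\ge M\ge J$, the numbers $K,L,1/\gamma,T$ are at most $R^{C(s)}$, and $\log_2\log_2R_{j+1}\le R^{C'(s)}$. For large $R_*$ this gives $\log^*R_{j+1}\le\log^*R_j+3$. Assumption 4, with $C_1(s)=\log^*R_*$, then yields $l\ge R_{J+1}$. In particular, $l\ge1/\tau$ in every stage.

A stage consists of $T$ rounds. In each round, every unread row $i$ is read with probability $p$, independently of everything else, and reading reveals $G_i$. Let $\mathcal S_t$ be the $\sigma$-algebra of all information available after $t$ rounds of the current stage. Let $U$ be the set of rows unread at its start. The expected number of rows outside $U$ is at most $\delta l$.

**Lemma A.1.** Let $t<T$. Let finitely many weights $\lambda_a\ge0$, sets $N_a$ and functions $f_a$ be determined by $\mathcal S_t$. Suppose that $N_a$ consists of at most $2sb$ rows unread after round $t$, that $f_a$ depends only on $(\beta_i)_{i\in N_a}$, and that $|f_a|\le1$. Then $W=\sum_a\lambda_af_a(\beta)$ satisfies
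$$\mathsf E\big[(W-\mathsf E[W|\mathcal S_{t+1}])^2\,\big|\,\mathcal S_t\big]\le V\sum_i\Big(\sum_{a:\,i\in N_a}\lambda_a\Big)^2 .$$

*Proof.* Let $I_i$ indicate that row $i$ is read in round $t+1$. Put
$$\hat f_a=\sum_{z}f_a(z)\prod_{i\in N_a}\frac{I_iG_{i,z_i}}p,$$
where $z$ runs over the possible values of $(\beta_i)_{i\in N_a}$. This variable is $\mathcal S_{t+1}$-measurable.

Given $P$ and $\mathcal S_t$, the differences $f_a(\beta)-\hat f_a$ are centred and bounded by $\sqrt V$. Two of them are independent if their sets are disjoint. Hence $\sum\lambda_a\hat f_a$ approximates $W$ with the stated mean square error, and the conditional expectation does at least as well. □

**Step 3. Choice of a round.** Split the support of each column into the connected components of the subgraph that $\Gamma_j$ induces on it. The restrictions of the column to these components are its *parts*. They are integer vectors $u=(u_i)$, and we write $u\in e$ if $u$ is a part of $e$.

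A part lies within graph distance $s$ of each of its rows. Every row therefore belongs to at most $K$ parts, and there are at most $Kl$ parts in total. Put $X_u=\sum_{e\ni u}x_e$. Then
$$0\le X_u\le1,\qquad\sum_uu_iX_u=(Ax)_i\le\beta_i .$$

Let $N_t(u)$ be the set of rows of $U$ within distance $st$ of the support of $u$. For $t\le T$ it has at most $b$ elements. The parts and these sets are determined by $\mathcal S_0$. Both
$$w_u^t=\mathsf E[X_u|\mathcal S_t],\qquad S_u^t=\mathsf E[X_u\,|\,\mathcal S_t,\ (\beta_i)_{i\in N_t(u)}]$$
are martingales with values in $[0,1]$. Their expected squared increments, summed over $u$ and $t$, total at most $2Kl$. By the Cauchy–Schwarz inequality, some deterministic $t<T$ satisfies
$$\mathsf E\sum_u|w_u^{t+1}-w_u^t|\le\gamma l,\qquad \mathsf E\sum_u|S_u^{t+1}-S_u^t|\le\gamma l .\tag{6}$$
Fix this $t$ and write $w_u,S_u,N(u)$ for the objects at time $t$. Since $\mathsf E[S_u^{t+1}|\mathcal S_{t+1}]=w_u^{t+1}$, we have
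$$\mathsf E\sum_u\big|\mathsf E[S_u|\mathcal S_{t+1}]-w_u\big|\le2\gamma l.\tag{7}$$

For $i\in U$, let $\mathcal H_i$ be generated by $\mathcal S_t$ and the variables $\beta_{i'}$ with $i'\in U$ within distance $s(t+1)$ of $i$. If $u_i>0$, then $\mathcal H_i$ lies between the $\sigma$-algebras defining $S_u^t$ and $S_u^{t+1}$. As $\beta_i$ is $\mathcal H_i$-measurable,
$$\sum_uu_iS_u-\beta_i\le\sum_uu_i\,\mathsf E[S_u^t-S_u^{t+1}|\mathcal H_i].$$
For the other rows, $\mathsf E\sum_{i\notin U}\sum_uu_iS_u=\mathsf E\sum_{i\notin U}(Ax)_i\le\delta l$. With (6) this gives
$$\mathsf E\sum_i\Big(\sum_uu_iS_u-\beta_i\Big)_+\le s\gamma l+\delta l\le2\delta l.\tag{8}$$

**Step 4. Choice of a stage.** Put $w_e=\mathsf E[x_e|\mathcal S_t]$, so that $w_u=\sum_{e\ni u}w_e$. Call a pair of distinct rows *heavy* if the columns containing both have total weight $\sum w_e>\tau$. A row belongs to at most $s/\tau$ heavy pairs. We obtain $\Gamma_{j+1}$ by adding all heavy pairs to $\Gamma_j$.

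Let $\Phi_j=\mathsf E\sum_ex_e\cdot(\text{number of parts of }e\text{ under }\Gamma_j)$. These numbers are nonincreasing and lie in $[0,l]$. Some stage $j\le J$ therefore has $\Phi_j-\Phi_{j+1}\le\delta l$. From now on we work in this stage.

Call a column $e$ *good* if

a) $w_u\ge1/L$ for every $u\in e$,

b) no heavy pair joins two different parts of $e$,

c) all rows of $\bigcup_{u\in e}N(u)$ are unread after round $t$.

These conditions are determined by $\mathcal S_t$. Hence $w_e$ may be replaced by $x_e$ when computing the expected weight of the columns that violate them.

The columns violating a) have weight at most $Kl/L=\delta l$. Those violating b) lose a part in $\Gamma_{j+1}$, so their expected weight is at most $\delta l$. Given $\mathcal S_0$ and $x$, a column violates c) with probability at most $sbTp\le\delta$. Thus
$$\mathsf E\sum_{e\text{ not good}}w_e\le3\delta l.\tag{9}$$
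By b), the good columns containing two given distinct parts have total weight at most $\tau$.

**Step 5. Approximate independence.** For every part $u$ of a good column, put $h_u=S_u/w_u\in[0,L]$.

**Lemma A.2.** Let a finite family of lists $a=(u^1,u^2,\dots)$ with weights $\lambda_a\ge0$ be determined by $\mathcal S_t$. Let each list consist of at most $2s$ parts of good columns. If

1. the lists containing a given part have total weight at most $2s$,
2. the lists containing two given parts, equal or not, in two different positions have total weight at most $4s\tau$,

then
$$\Big|\mathsf E\sum_a\lambda_a\Big(\prod_rh_{u^r}-1\Big)\Big|\le\kappa l .$$

*Proof.* We use the identity $\prod_rh_{u^r}-1=\sum_r(h_{u^r}-1)\prod_{r'>r}h_{u^{r'}}$. Fix $r$ and put
$$W_u=\sum_{a:\,u^r=u}\lambda_a\prod_{r'>r}h_{u^{r'}},\qquad \overline W_u=\mathsf E[W_u|\mathcal S_{t+1}].$$
Both lie in $[0,2sL^{2s}]$. Conditioning on $\mathcal S_{t+1}$ and using (7) and a), we obtain
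$$\Big|\mathsf E\sum_u(h_u-1)\overline W_u\Big|\le4sL^{2s+1}\gamma l=\frac{\kappa l}{4s}.$$

By c), Lemma A.1 applies to $W_u/L^{2s}$. A row lies in $N(u')$ for at most $Kb$ parts $u'$. Each inner sum in that lemma is therefore at most $4sKb\tau$, and the inner sums add up to at most $4s^2b$. It follows that
$$\mathsf E\sum_u|h_u-1|\,|W_u-\overline W_u|\le Kl\,L^{2s+1}\sqrt{16s^3Kb^2V\tau}=\frac{\kappa l}{4s}.$$
Summation over $r\le2s$ proves the lemma. □

**Step 6. The estimate.** Define $\tilde x_e=w_e\prod_{u\in e}h_u$ for good $e$, and $\tilde x_e=0$ otherwise. Let $\Psi=c^\top\tilde x$. Apply Lemma A.2 to the lists of parts of good columns, with weights $c_ew_e$. Together with (9) this gives
$$\mathsf E\Psi\ge\mathsf Ev(\beta)-4\delta l.\tag{10}$$

We next show that $\tilde x$ is nearly feasible. Put
$$\Pi_{e,u}=\prod_{u'\in e,\ u'\ne u}h_{u'},\qquad\Delta_u=\sum_{e\ni u,\ e\text{ good}}w_e(\Pi_{e,u}-1).$$
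Summing over good $e,e'$, we have
$$\sum_u\Delta_u^2=\sum_u\sum_{e,e'\ni u}w_ew_{e'}\big[(\Pi_{e,u}\Pi_{e',u}-1)-(\Pi_{e,u}-1)-(\Pi_{e',u}-1)\big].$$
To the triple $(u,e,e')$ assign the weight $w_ew_{e'}$ and the list formed by the parts of $e$ other than $u$, followed by the parts of $e'$ other than $u$. The assumptions of Lemma A.2 hold for the following reasons.

- A given $u'$ occurs in the first half with weight at most $\sum_{e\ni u'}w_e\sum_{u\in e}w_u\le s$. The same holds for the second half.
- Two given parts occur within a specified half with weight at most $s\tau$.
- The part $u'$ occurs in the first half and $u''$ in the second with weight at most $\sum_{e\ni u'}w_e\sum_{u\in e}\tau\le s\tau$. This is because $e'$ contains the distinct parts $u$ and $u''$.

The lemma applies to these lists and to each of their halves. Hence $\mathsf E\sum_u\Delta_u^2\le3\kappa l$, and $\mathsf E\sum_u|\Delta_u|\le\sqrt{3K\kappa}\,l$.

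Since $\sum_{e\ni u}\tilde x_e\le S_u+L|\Delta_u|$, relations (4) and (8) give
$$\mathsf E(\Psi-v(\beta))_+\le2\delta l+sL\sqrt{3K\kappa}\,l=3\delta l .$$
With (10) we obtain
$$\mathsf E|\Psi-v(\beta)|=2\mathsf E(\Psi-v(\beta))_++\mathsf E(v(\beta)-\Psi)\le10\delta l .$$

Finally, let $\hat\varphi=\mathsf E[\Psi|\mathcal S_{t+1}]$. Lemma A.1 applies to $\Psi/L^s$, with inner sums at most $Kb$. Therefore
$$\mathsf E(\hat\varphi-\Psi)^2\le L^{2s}VK^2b^2l\le\delta^2l/\tau\le\delta^2l^2 .$$
By (5) the Bayes risk is at most $12\delta l$, and truncation to $[0,l]$ does not increase it. □

### Proof of Proposition 2

We begin with a variant of the dual polynomial of [15] whose mean is bounded.

**Lemma A.3.** For every integer $k\ge2$ there are probability measures $\mu_0,\mu_1$ on $[0,2k^3]$ with equal moments up to order $k$, with mean at most $10$, and with
$$\mu_0\{x>0\}\le9/k,\qquad\mu_1\{x\ge1\}=1 .$$

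*Proof.* Take the nodes $0,1,k$ and $2km^2$, $m=1,\dots,k$. Put $\omega(0)=1$, and for the other nodes put
$$\omega(x)=-\prod_{x'\ne0,x}\frac{x'}{x'-x}.$$
Lagrange interpolation at $0$ shows that $\omega$ annihilates all polynomials of degree at most $k$.

Since $\prod_{m\ge1}(1-1/(2m^2))^{-1}<3$, we have $-6\le\omega(1)<0$ and $|\omega(k)|\le6/k$. Furthermore,
$$|\omega(2km^2)|=\frac1{(2km^2-1)(2m^2-1)}\cdot\frac{2(k!)^2}{(k-m)!\,(k+m)!}\le\frac2{km^4}.$$
Thus $\sum_{x>1}|\omega(x)|\le9/k$ and $\sum_xx|\omega(x)|\le19$. The positive and negative parts of $\omega$ have the same mass, which is at least $1$. Their normalizations are $\mu_0$ and $\mu_1$. □

A *module* is a 0–1 packing problem with unit profits and at most three ones per column, in which some rows are marked as *ports*. It comes with two random 0–1 capacity vectors, called *on* and *off*. We require $v(\theta)$ to equal the same number $b$ for all their realizations $\theta$.

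A *withdrawal* is a vector $0\le w\le\theta$ supported on the ports, and $|w|$ denotes the sum of its entries. A realization *yields* $y$ if $v(\theta-w)=b$ for some withdrawal with $|w|\ge y$. In that case $|w|=y$ can be arranged. The *leak* of a realization is
$$\ell(\theta)=\max_w\{v(\theta-w)+|w|\}-b\ \ge0 .$$
Every withdrawal satisfies
$$v(\theta-w)\le b-(|w|-\ell(\theta))_+ .\tag{11}$$

A module has *type* $(r,y,\lambda,\rho)$, where $1\le y\le r$ are integers, if

- it has $r$ rows,
- the on vector yields $y$ with probability at least $0.9$,
- the off vector has expected leak at most $\lambda y$,
- the laws of its observations in the two states are within $\rho$ in total variation.

The next lemma makes the two states much harder to distinguish, at the price of a constant factor in $r/y$.

**Lemma A.4.** There are $k_0$ and a function $B(k)$, with $\log B(k)=O(\log k\log\log k)$, such that the following holds for $k\ge k_0$. From a module of type $(r,y,\lambda,\rho)$ with $\rho\le1/(2B(k))$ one can construct a module of type $(r',y',\lambda',2^{-k})$, where
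$$r'\le2B(k)r,\qquad r'/y'\le368\,r/y,\qquad\lambda'=352\lambda+36/k .$$
The construction does not depend on $Q^0,Q^1$.

*Proof. The problem.* Let $n=k^8$, and let $d$ be the least even integer exceeding $16\ln n$. By Hoeffding's inequality and a union bound, there are $u_1,\dots,u_n\in\{-1,1\}^d$ with $|\langle u_i,u_j\rangle|\le d/2$ for $i\ne j$. Put
$$H=(\mathbb Z/2d\mathbb Z)^d,\qquad B(k)=22n|H|,\qquad h=y|H|/4 .$$

Take $B(k)$ copies of the given module, indexed by $(a,-,z)$ and $(a,+,z)$ with $1\le a\le11n$ and $z\in H$. For every *colour* $i\in\{1,\dots,n\}$ add $h$ rows, called *tokens*. For every token add one further row, its *own port*. All new rows have capacity $1$, and the own ports are the ports of the new module. Add the following columns:

- a pair, consisting of a token and its own port;
- a triple, consisting of a token of colour $i$, a port of $(a,-,z)$ and a port of $(a,+,z+u_i)$, for all choices of these.

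Each new column uses exactly one token. The value is therefore always $b'=B(k)b+nh$. Also $r'=B(k)r+2nh\le23n|H|r$. With $y'=n|H|y/16$, the two bounds on $r'$ follow.

*The capacities.* Draw independent $\Lambda_1,\dots,\Lambda_n$, from $\mu_1$ in the on state and from $\mu_0$ in the off state. Put $\pi_i=\Lambda_i/(11n)$ and $\pi_0=1-\sum_{i\ge1}\pi_i$. If $\pi_0\ge0$, draw $\sigma_1,\dots,\sigma_{11n}\in\{0,\dots,n\}$ independently with law $\pi$. Otherwise set all $\sigma_a=0$. By Hoeffding's inequality,
$$P\{\pi_0<0\}\le e^{-k^2/2}.\tag{12}$$

Let $I=\{0,\dots,d/2-1\}\subset\mathbb Z/2d\mathbb Z$. If $\sigma_a=j\ne0$, switch $(a,-,z)$ on when $\langle u_j,z\rangle\in I$, and switch $(a,+,z)$ on when $\langle u_j,z\rangle\in d+I$. All other copies are off. Given these states, the capacity vectors of the copies are independent.

Adding $u_i$ to $z$ changes $\langle u_j,z\rangle$ by $d$ if $i=j$, and by at most $d/2$ otherwise. Consequently, the copies $(a,-,z)$ and $(a,+,z+u_i)$ are both on for exactly $|H|/4$ values of $z$ if $\sigma_a=i$, and for no $z$ otherwise. Let $\nu$ be the number of colours occurring among the $\sigma_a$.

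*The yield.* Consider the on state. Given $\Lambda$ with $\pi_0\ge0$, the mean of $\nu$ is at least $(1-1/e)n$, and each $\sigma_a$ affects $\nu$ by at most $1$. By the bounded differences inequality and (12), $\nu\ge n/2$ with probability tending to $1$ as $k\to\infty$.

For each occurring colour choose one index $a$ carrying it. This gives at least $n|H|/8$ disjoint pairs of copies that are on. Independently for these pairs, both members yield $y$ with probability at least $0.81$. For large $k_0$, with probability at least $0.9$ there are therefore at least $n|H|/16$ successful pairs.

Assign $y$ tokens of the corresponding colour to each successful pair. The choice of $h$ provides enough tokens. If $w,w'$ are the two withdrawals of size $y$, put the weight $w_\iota w'_{\iota'}/y^2$ on each triple formed by an assigned token and the ports $\iota,\iota'$. Use the pair columns for all other tokens. This attains the value $b'$ and leaves at least $y'$ own ports unused.

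*The leak.* Consider a feasible solution after a withdrawal $w$. Let $X_1$ be its weight on triples whose two copies are on, and let $X_2$ be its weight on the other triples. Only occurring colours contribute to $X_1$, so $X_1\le h\nu$.

By the capacities of the tokens and of their own ports, the new columns earn at most $nh-(|w|-X_1-X_2)_+$. At least $X_2$ is withdrawn from copies that are off. If $\ell_0$ is the total leak of those copies, then by (11) all copies together earn at most $B(k)b-(X_2-\ell_0)_+$.

The total profit is thus at most $b'-|w|+h\nu+\ell_0$, so the leak is at most $h\nu+\ell_0$. In the off state its expectation is at most
$$9hn/k+B(k)\lambda y=\lambda'y' .$$

*The observations.* The new rows carry no information. The two observation laws of a copy can be written as $(1-\rho)Q+\rho Q_{\rm on}$ and $(1-\rho)Q+\rho Q_{\rm off}$. We may therefore mark each copy independently with probability $\rho$, and let only the observations of marked copies depend on their states.

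More than $k$ copies are marked with probability at most $(B(k)\rho)^{k+1}\le2^{-k-1}$. Given a marked set of at most $k$ copies, the observations depend on the state of the new module only through $k$ fixed variables $\sigma_a$.

The signed measure $\mathsf E\,\pi^{\otimes k}$ is the same in both states, because the entries of $\pi^{\otimes k}$ are polynomials of degree at most $k$ in the independent $\Lambda_i$. Since $\|\pi\|_1\le k^3$, relation (12) shows that in either state the law of $k$ variables $\sigma_a$ is within $e^{-k^2/2}(1+k^{3k})$ of this measure in $\ell_1$ norm. For large $k$ this is at most $2^{-k-1}$. The total variation distance between the two observation laws is hence at most $2^{-k}$. □

It remains to iterate the lemma. Put
$$D_*=2\log^*l+1,\qquad k_1=\max(k_0,400^{D_*+1}),\qquad k_{j+1}=\lceil2^{\sqrt{k_j}}\rceil .$$
After enlarging $k_0$, the sequence is increasing and satisfies $2B(k_{j+1})\le2^{k_j}$ and $k_{j+2}\ge2^{k_j}$. Let $D$ be the first index with $2^{k_D}\ge10l$. Then $D\le D_*$, and $D\ge2$ for large $l$.

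Since $\log B(k_1)=O(D_*\log D_*)$, we can choose $C_2$ so that
$$\eta_l\le\min\{1/(2B(k_1)),\ 368^{-D_*}/64\}.$$

Start with a single port and no columns, with capacity $1$ when on and $0$ when off. This module has type $(1,1,0,\eta_l)$. Applying Lemma A.4 with $k_1,\dots,k_D$ gives a module with
$$r/y\le368^D,\qquad\lambda\le352^D/k_1\le1/20,\qquad\rho\le1/(10l).$$
As $k_{D-1}<\log_2(10l)$, we have $\log r=O(D\sqrt{\log l}\,\log\log l)$. In particular, $r\le l$ for large $l$.

Take $m=\lfloor l/r\rfloor$ independent copies of this module, either all on or all off. Add a column with a single one for each of their ports, and pad with zero rows of fixed capacity. This defines $A$. Its optimal value is $mb$ plus the sum of the leaks, and a realization that yields $y$ has leak at least $y$.

By Markov's inequality, the value is at least $mb+my/2$ with probability at least $0.8$ in the on state. It is at most $mb+my/4$ with probability at least $0.8$ in the off state. The two observation laws are within $0.1$ in total variation.

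Compare any estimate with the threshold $mb+3my/8$. The probabilities of an error of at least $my/8$ in the two states sum to at least $0.9-0.4=0.5$. Hence
$$\max_\theta\mathsf E|\hat\varphi-v(\theta)|\ge\frac{my}{32}\ge\frac{368^{-D}}{64}\,l\ge\eta_l\,l .\qquad\square$$

## REFERENCES

[1] S. Behnezhad, M. Derakhshan and M. Hajiaghayi: Stochastic matching with few queries: $(1-\varepsilon)$ approximation. In: Proc. 52nd ACM STOC, 2020.

[2] A. Bogdanov, Y. Ishai, E. Viola and C. Williamson: Bounded indistinguishability and the complexity of recovering secrets. In: Proc. CRYPTO 2016.

[3] T. T. Cai and M. G. Low: Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. Ann. Statist. *39* (2011), 1012–1041.

[4] E. Fischer, E. Lehman, I. Newman, S. Raskhodnikova, R. Rubinfeld and A. Samorodnitsky: Monotonicity testing over general poset domains. In: Proc. 34th ACM STOC, 2002, pp. 474–483.

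[5] V. Gupta, M. Huang and P. Rusmevichientong: Debiasing in-sample policy performance for small-data, large-scale optimization. Oper. Res. *72* (2024).

[6] V. Gupta and P. Rusmevichientong: Small-data, large-scale linear optimization with uncertain objectives. Management Sci. *67* (2021), 220–241.

[7] V. Kaňková: On the stability in stochastic programming: the case of individual probability constraints. Kybernetika *33* (1997), 525–546.

[8] M. Klatt, A. Munk and Y. Zemel: Limit laws for empirical optimal solutions in stochastic linear programs. arXiv:2007.13473.

[9] V. Koltchinskii and M. Zhilova: Efficient estimation of smooth functionals in Gaussian shift models. Ann. Inst. H. Poincaré Probab. Statist. *57* (2021), 351–386.

[10] O. Lepski, A. Nemirovski and V. Spokoiny: On estimation of the $L_r$ norm of a regression function. Probab. Theory Related Fields *113* (1999), 221–253.

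[11] S. Liu, F. Bunea and J. Niles-Weed: Asymptotic confidence sets for random linear programs. arXiv:2302.12364.

[12] W.-K. Mak, D. P. Morton and R. K. Wood: Monte Carlo bounding techniques for determining solution quality in stochastic programs. Oper. Res. Lett. *24* (1999), 47–56.

[13] A. Montanari: Estimating random variables from random sparse observations. European Trans. Telecommun. *19* (2008), 385–403.

[14] I. Z. Ruzsa and E. Szemerédi: Triple systems with no six points carrying three triangles. Colloq. Math. Soc. János Bolyai *18* (1978), 939–945.

[15] R. Špalek: A dual polynomial for OR. arXiv:0803.4516.

[16] E. Szemerédi: Regular partitions of graphs. In: Problèmes combinatoires et théorie des graphes, CNRS, Paris 1978, pp. 399–401.

[17] G. Valiant and P. Valiant: The power of linear estimators. In: Proc. 52nd IEEE FOCS, 2011, pp. 403–412.

[18] Y. Wu and P. Yang: Chebyshev polynomials, moment matching, and optimal estimation of the unseen. Ann. Statist. *47* (2019), 857–883.
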